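# A short proof of near-optimal compressed sensing with binary matrices and few random bits

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lau and Jedwab showed that a binary matrix drawn using $O(\log k\cdot\log(k\log N))$ random bits allows any fixed vector in $\mathbb R^N$ to be approximated, with probability at least $0.99^2$, under an $\ell_2/\ell_1$ error guarantee for sparsity $k$. Their scheme takes $O(k\log k\cdot\log N)$ measurements and as many arithmetic operations. Its proof combines Porat–Rothschild codes, Reed–Solomon codes, and Iwen's analysis of separate identification and estimation matrices. We give a short, self-contained proof that uses one elementary hash family and no estimation matrix. The key step is that a union bound for the median of sparse random vectors costs their sparsity rather than their dimension. A variant using an expander graph needs only $O(\log(k\log N))$ random bits.**

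## I. Introduction

### A. Context

A compressed sensing scheme consists of a measurement matrix $\mathcal M$ with $N$ columns and an algorithm that computes from $\mathcal M\mathbf x$ an approximation $\widehat{\mathbf x}$ to $\mathbf x\in\mathbb R^N$. Let $H_s(\mathbf x)$ be the vector obtained by keeping $s$ entries of $\mathbf x$ of largest magnitude and setting the others to zero. We are concerned with four costs:

- (P1) the number of rows of $\mathcal M$;
- (P2) the runtime of the recovery algorithm;
- (P3) the error, for which we ask the $\ell_2/\ell_1$ guarantee
$$\|\mathbf x-\widehat{\mathbf x}\|_2\le \frac{C}{\sqrt k}\,\|\mathbf x-H_k(\mathbf x)\|_1; \tag{1}$$
- (P4) the number of random bits used to draw $\mathcal M$.

We work in the *nonuniform* model, in which $\mathbf x$ is fixed before $\mathcal M$ is drawn. Runtime counts additions, subtractions and comparisons of real numbers, and arithmetic operations on integers of $O(\log N)$ bits. Sparse vectors are stored as lists of index–value pairs.

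### B. Related Work

Table I lists the closest results. The main result of Lau and Jedwab [1, Corollary 3] combines the advantages of two schemes of Iwen [2]. It identifies candidate indices using blocks sampled from a Porat–Rothschild matrix [3], which comes from a derandomized construction of codes meeting the Gilbert–Varshamov bound. It then estimates their values using blocks sampled independently from a Kautz–Singleton matrix [4]. The analysis of these two phases, and of the final pruning, is taken from [2]. We know of no other proof of this combination of bounds.

Two recent schemes give stronger error guarantees, but are not designed to produce binary matrices from so few random bits. Bringmann, Fischer and Nakos [5, Lemma 7] give an accessible proof of an $\ell_\infty/\ell_2$ guarantee. Fischer and Nakos [6] remove the factor $\log k$ by analyzing a hypergraph peeling process. Both use linear-time error-correcting codes for identification and a separate Count-Sketch for estimation.

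| Result | Measurements and runtime | Random bits | Guarantee |
|---|---|---|---|
| [2, Theorem 5 (2)] | $k\log^2N$ | $\log k\cdot\log(k\log N)$ | $\ell_2/\ell_1$ |
| [2, Theorem 5 (3)] | $k\log k\cdot\log N$ | $Nk^2\log N$ | $\ell_2/\ell_1$ |
| [5, Lemma 7] | $k\log k\cdot\log N$ | not compared | $\ell_\infty/\ell_2$ |
| [6, Theorem 1.1] | $k\log N$ | not compared | $\ell_2/\ell_2$ |
| [1, Corollary 3]; Theorem 1 below | $k\log k\cdot\log N$ | $\log k\cdot\log(k\log N)$ | $\ell_2/\ell_1$ |
| Corollary 1 below | $k\log k\cdot\log N$ | $\log(k\log N)$ | $\ell_2/\ell_1$ |

TABLE I. Nonuniform schemes with constant failure probability, with $O$-notation omitted. The entries for [2] are as tabulated in [1].

The components of our scheme are known.

- Cormode and Muthukrishnan [7] hash indices into buckets, read an index from each bucket by bit tests, and check that it belongs to that bucket.
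- Voting on decoded indices and taking medians of their values appear in the Chaining Pursuit algorithm of Gilbert, Strauss, Tropp and Vershynin [8]; see also [9]. Our decoder resembles a single pass of that algorithm.
- The bound on the noise in a bucket is the usual one from [10], [11].
- Our hash family composes a polynomial fingerprint with Carter–Wegman hashing [12], much as in the powering construction of [13].
- The passage from an $\ell_\infty$ bound to an $\ell_2$ bound is standard; compare [14, Chapter 2].

### C. Our Contributions

We give a new proof of [1, Corollary 3] at full strength (Theorem 1). The matrix is binary, and the bounds for (P1), (P2) and (P4) are the same. The constants improve: the success probability is $0.99$ rather than $0.99^2$, the output has at most $2k$ nonzero entries rather than $4k$, and (1) holds with $C=6$ rather than $1+22/\sqrt2$.

The proof consists of four short lemmas, all proved here. Beyond elementary algebra and probability, it uses only Bertrand's postulate. The simplification comes from Lemma 3, which lets the same measurements serve for both identification and estimation. We have not found this lemma in the literature, although it is elementary and may have been observed before.

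Section IV, which is not needed for Theorem 1, uses a standard expander graph to save a factor of $\log k$ in (P4). We do not treat the measurement-optimal and deterministic variants in [1].

## II. Ingredients of the Construction

Fix integers $N\ge2$ and $1\le k\le N$. Write $[N]=\{0,\dots,N-1\}$, and let $\mathrm{bit}_i(n)$ be the coefficient of $2^i$ in the binary expansion of $n$. Logarithms inside $O$-terms are taken to be at least $1$. We set $H_s(\mathbf x)=\mathbf x$ when $s\ge N$, and
$$L=\lceil\log_2N\rceil,\qquad B=80k,\qquad \tau=\frac1k\,\|\mathbf x-H_k(\mathbf x)\|_1 .$$
The quantity $\tau$ appears only in the analysis.

### A. A Hash Family with Short Seeds

Let $Q$ be the least power of $2$ with $Q\ge BL$. By Bertrand's postulate there is a prime $q$ with $Q<q<2Q$. We fix one, depending only on $k$ and $N$, as part of the description of the scheme.

**Definition 1.** For $n\in[N]$, let $f_n(X)=\sum_{i\in[L]}\mathrm{bit}_i(n)X^i$. The *hash function with seed* $(a,b)\in[Q]^2$ is the map $h:[N]\to[B]$ given by
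$$h(n)=\big(b\,f_n(a)\bmod q\big)\bmod B .$$
Its fibers are called *buckets*.

A uniformly random seed takes $2\log_2Q=O(\log(k\log N))$ random bits. Horner's rule modulo $q$ evaluates $h(n)$ in $O(L)$ operations.

**Lemma 1.** *For distinct $m,n\in[N]$ and a uniformly random seed, $\Pr[h(m)=h(n)]\le 1/(16k)$.*

*Proof.* Modulo $q$, the polynomial $f_m-f_n$ is nonzero and has degree less than $L$. So $d=f_m(a)-f_n(a)$ vanishes modulo $q$ with probability at most $(L-1)/Q$.

Fix any other $a$. If $h(m)=h(n)$, then $bd$ is congruent modulo $q$ to a multiple of $B$ in the interval $(-q,q)$. There are at most $4Q/B+1$ such multiples, and each determines at most one $b\in[Q]$. The collision probability is therefore at most
$$\frac{L-1}{Q}+\frac4B+\frac1Q\le\frac5B=\frac1{16k}.\qquad\blacksquare$$

### B. Bit-Test Blocks

**Definition 2.** The *block* of a hash function $h$ is the binary $2BL\times N$ matrix that takes the measurements
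$$y(c,i,\beta)=\sum_{n:\ h(n)=c,\ \mathrm{bit}_i(n)=\beta}x_n\qquad(c\in[B],\ i\in[L],\ \beta\in\{0,1\}).$$

The sum of the entries of $\mathbf x$ in bucket $c$ is then $y(c,0,0)+y(c,0,1)$.

## III. Main Results

### A. Overview of Techniques

Let $t=\lceil\log_2(100B)\rceil$ and $r=2t+1$, so that $r=O(\log k)$. The measurement matrix $\mathcal M$ is the stack of the blocks of $r$ hash functions $h_1,\dots,h_r$ with independent uniform seeds.

Each block yields a sparse vector that estimates any given entry of $\mathbf x$ to within $\tau$ with probability at least $7/8$. We take the entrywise median of these $r$ vectors. A direct union bound over all entries would require $r$ to be of order $\log N$. The schemes of [1], [2] avoid this by first finding a short list of candidates and then estimating them with a fresh matrix.

We show that sparsity alone makes $O(\log k)$ blocks sufficient, so the second matrix can be dropped. Each decoded index is then hashed only once, and we can afford $O(\log N)$ operations for doing so. This is why the simple family of Definition 1 can replace both codes used in [1].

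### B. Recovery Algorithm: Decoding, Median, Pruning

**Algorithm 1**

**Input:** the seeds of $h_1,\dots,h_r$, and the measurements $y_1,\dots,y_r$ taken by their blocks.

DECODING PHASE

1. Initialize $\mathbf u^{(1)},\dots,\mathbf u^{(r)}$ to $\mathbf 0$. For each $j\in\{1,\dots,r\}$ and $c\in[B]$, carry out Lines 2 and 3.
2. Let $n$ be the sum of $2^i$ over those $i\in[L]$ for which $|y_j(c,i,1)|>|y_j(c,i,0)|$.
3. If $n<N$ and $h_j(n)=c$, set $u^{(j)}_n\leftarrow y_j(c,0,0)+y_j(c,0,1)$.

MEDIAN PHASE

4. Let $\mathbf z$ be the entrywise median of $\mathbf u^{(1)},\dots,\mathbf u^{(r)}$.

PRUNING PHASE

5. Output $\widehat{\mathbf x}=H_{2k}(\mathbf z)$.

### C. Decoding

**Lemma 2.** *Fix $\mathbf x\in\mathbb R^N$, and let $\mathbf u$ be the vector decoded from the block of a hash function $h$ with uniformly random seed. Then $\mathbf u$ has at most $B$ nonzero entries, and*
$$\Pr\big[\,|u_n-x_n|>\tau\,\big]\le\tfrac18\quad\text{for every }n\in[N].$$

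*Proof.* Each bucket sets at most one entry, which gives the first claim. Fix $n$, and put
$$c=h(n),\qquad \nu=\sum_{m\ne n:\ h(m)=c}|x_m| .$$
Let $S$ index $k$ largest-magnitude entries of $\mathbf x$. By Lemma 1, the probability that bucket $c$ contains an element of $S\setminus\{n\}$ is at most $1/16$. By the same lemma, the indices outside $S$ contribute at most $\tau/16$ to $\nu$ in expectation. Their contribution therefore exceeds $\tau$ with probability at most $1/16$, by Markov's inequality (if $\tau=0$, it is always zero). Hence $\nu\le\tau$ with probability at least $7/8$.

Suppose that $\nu\le\tau$, so that the sum of bucket $c$ is within $\tau$ of $x_n$. Because of the test in Line 3, $u_n$ equals either this sum or $0$. If $|x_n|\le\tau$, both values are within $\tau$ of $x_n$. If $|x_n|>\tau$, then for every $i$ the triangle inequality gives
$$|y(c,i,\mathrm{bit}_i(n))|-|y(c,i,1-\mathrm{bit}_i(n))|\ge|x_n|-\nu>0 .$$
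So Line 2 finds $n$ in bucket $c$, and $u_n$ equals the bucket sum. $\blacksquare$

### D. Median

The bound in the next lemma does not depend on $N$.

**Lemma 3.** *Fix $\mathbf x\in\mathbb R^N$ and $\tau\ge0$. Let $\mathbf u$ be a random vector with at most $B$ nonzero entries, such that $p_n=\Pr[\,|u_n-x_n|>\tau\,]\le1/8$ for every $n$. Then the entrywise median $\mathbf z$ of $2t+1$ independent copies of $\mathbf u$ satisfies*
$$\Pr\big[\,\|\mathbf z-\mathbf x\|_\infty>\tau\,\big]\le B\,2^{-t}.$$

*Proof.* Call an estimate of $x_n$ *wrong* if its error exceeds $\tau$. If $|x_n|\le\tau$, every wrong estimate is nonzero, so $\Pr[u_n\ne0]\ge p_n$. If $|x_n|>\tau$, every estimate that is not wrong is nonzero, so $\Pr[u_n\ne0]\ge1-p_n\ge p_n$. Therefore
$$\sum_{n}p_n\le\sum_n\Pr[u_n\ne0]\le B. \tag{2}$$
If $z_n$ is wrong, then at least $t+1$ of the copies of $u_n$ are wrong. This has probability at most
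$$\binom{2t+1}{t+1}p_n^{\,t+1}\le4^t\,8^{-t}\,p_n=2^{-t}p_n .$$
Sum over $n$ and apply (2). $\blacksquare$

### E. Pruning

**Lemma 4.** *If $\|\mathbf z-\mathbf x\|_\infty\le\tau$, then for every positive integer $s$,*
$$\|\mathbf x-H_s(\mathbf z)\|_2\le\|\mathbf x-H_s(\mathbf x)\|_2+3\tau\sqrt s .$$

*Proof.* Let $S$ and $T$ be the sets of $\min(s,N)$ indices kept in $H_s(\mathbf x)$ and $H_s(\mathbf z)$, respectively. Pair each $n\in S\setminus T$ with a different $m\in T\setminus S$. Since $|z_n|\le|z_m|$, we have $|x_n|\le|x_m|+2\tau$. There are at most $s$ pairs, so the triangle inequality gives
$$\Big(\sum_{n\notin T}x_n^2\Big)^{1/2}\le\Big(\sum_{m\notin S}x_m^2\Big)^{1/2}+2\tau\sqrt s .$$
The error on $T$ has norm at most $\tau\sqrt s$. Adding the two bounds proves the lemma. $\blacksquare$

We now obtain the main result.

**Theorem 1.** *Let $N\ge2$ and $1\le k\le N$. The binary matrix $\mathcal M$ has $O(k\log k\cdot\log N)$ rows and is drawn using $O(\log k\cdot\log(k\log N))$ random bits. Algorithm 1 runs in time $O(k\log k\cdot\log N)$ and returns a vector $\widehat{\mathbf x}$ with at most $2k$ nonzero entries. For each fixed $\mathbf x\in\mathbb R^N$, with probability at least $0.99$,*
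$$\|\mathbf x-\widehat{\mathbf x}\|_2\le\frac{6}{\sqrt k}\,\|\mathbf x-H_k(\mathbf x)\|_1 .$$

*Proof.* By Lemmas 2 and 3, we have $\|\mathbf z-\mathbf x\|_\infty\le\tau$ except with probability at most $B2^{-t}\le0.01$.

The entries of $\mathbf x$ ranked after the $k$ largest have magnitudes summing to $k\tau$. So those ranked after the $2k$ largest each have magnitude at most $\tau$, and $\|\mathbf x-H_{2k}(\mathbf x)\|_2^2\le\tau\cdot k\tau$. Lemma 4 with $s=2k$ now gives
$$\|\mathbf x-\widehat{\mathbf x}\|_2\le(1+3\sqrt2)\,\tau\sqrt k\le6\tau\sqrt k ,$$
which is the stated error bound.

The matrix has $2rBL$ rows and uses $2r\log_2Q$ random bits. The decoding phase spends $O(L)$ operations on each of $rB$ buckets and records at most $rB$ index–value pairs. For Line 4, sort these pairs by index and then by value. An index occurring at most $t$ times has median $0$. For any other index, insert the missing zeros, which are fewer than its recorded values, and read off the middle value. One more sort carries out Line 5. The total runtime is $O(rBL+rB\log(rB))$, which is $O(k\log k\cdot\log N)$ because $k\le N$. $\blacksquare$

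**Remark 1.** The finer estimate in [1, Lemma 3] also follows. Let $\epsilon\in(0,1]$ be such that $k/\epsilon$ is an integer at most $N$. Run the scheme with $k/\epsilon$ in place of $k$, and apply Lemma 4 with $s=k$. With probability at least $0.99$,
$$\|\mathbf x-H_k(\mathbf z)\|_2\le\|\mathbf x-H_k(\mathbf x)\|_2+\frac{3\epsilon}{\sqrt k}\,\|\mathbf x-H_{k/\epsilon}(\mathbf x)\|_1 .$$

## IV. Variant with Fewer Random Bits

Independence of the seeds was used only in the last display of the proof of Lemma 3. We can therefore generate the seeds by a walk on an expander graph, following Ajtai, Komlós and Szemerédi [15].

We use one published result, on the Margulis–Gabber–Galil graph [16, Construction 8.1 and Theorem 8.2]. For every $Q$, this is an $8$-regular undirected multigraph on $[Q]^2$ in which neighbors are computed by $O(1)$ operations modulo $Q$. Apart from a simple eigenvalue $8$, its adjacency eigenvalues have absolute value at most $5\sqrt2$.

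**Corollary 1.** *Take $t=3\lceil\log_2(100B)\rceil$ and $r=2t+1$. Choose the first seed uniformly, and obtain each later seed from the preceding one by $24$ random steps in this graph. Then the conclusions of Theorem 1 hold, and $\mathcal M$ uses only $O(\log(k\log N))$ random bits.*

*Proof.* The number of random bits is $2\log_2Q+144t$. Each seed is uniform, so Lemma 2 and (2) still apply.

Let $W$ be the transition matrix for $24$ steps, let $\mathbf v$ be the constant unit vector with positive entries, and put $J=\mathbf v\mathbf v^{\mathsf T}$. In operator norm,
$$\|W^g-J\|\le(5\sqrt2/8)^{24}<1/16\qquad\text{for all integers } g\ge1 .$$
Fix $n$, and let $P$ be the coordinate projection onto the seeds for which $u_n$ is wrong. Then $\|P\mathbf v\|_2^2=\|PJP\|=p_n$, and so $\|PW^gP\|\le p_n+1/16\le3/16$. The probability that given blocks $j_0<\dots<j_t$ are all wrong at $n$ is
$$(P\mathbf v)^{\mathsf T}(PW^{j_1-j_0}P)\cdots(PW^{j_t-j_{t-1}}P)(P\mathbf v)\le p_n\,(3/16)^t .$$
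Sum over the at most $4^t$ choices of blocks, and then over $n$ using (2). This gives
$$\Pr[\|\mathbf z-\mathbf x\|_\infty>\tau]\le B(3/4)^t\le0.01 .$$
The rest of the proof of Theorem 1 is unchanged. $\blacksquare$

## V. Conclusion and Further Research

The main result of [1] follows from a single hash family, bit tests and a median, with no optimal code and no second matrix. The same argument, run along an expander walk, reduces the number of random bits to $O(\log(k\log N))$.

The scheme of [6] shows that $O(k\log N)$ measurements and runtime are achievable in the nonuniform model. We do not know whether a binary matrix drawn using $O(\log(k\log N))$ random bits can achieve both bounds.
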